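\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\one}{{\bf 1}_n}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\tot}{tot}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arccosh}{arccosh}

\title{The Price of Small Regularization in\\ Two Layer Nonlinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

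\begin{abstract}
Softmax regression is a simple model of the optimization problems that attention creates in large language models. Li, Song, Wang and Yin studied a two-layer version, in which a softmax layer feeds a general smooth layer. Their Newton method needs a nearby starting point and a ridge penalty on the logits that is large enough to make the loss convex. We ask how the cost of global minimization grows as the weight $\lambda$ of this penalty tends to zero, and whether the second layer changes that cost.

We give a deterministic algorithm that needs no starting point and finds an $\epsilon$-approximate global minimizer in
$(1/(\lambda\epsilon))^{O(\lambda^{-2/3}\log^2(1/\lambda))}$
approximate Newton steps. This number does not depend on any dimension of the problem. Under the Exponential Time Hypothesis the exponent $2/3$ is optimal, even when the second layer is linear and has one output. For one-layer softmax regression we show that the optimal exponent is $1/2$. So the second layer raises the exponent from $1/2$ to $2/3$, and additional smooth layers do not raise it again. The main tool is a bound on leverage scores that follows from global optimality.
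\end{abstract}

\section{Introduction}

An attention unit \cite{vsp+17} turns scores into a probability vector by a softmax and passes this vector to later layers. A line of work on the theory of large language models isolates this step as a regression problem. We write $\sigma(z):=\langle\exp(z),\one\rangle^{-1}\exp(z)$, where $\exp$ acts entrywise. The basic problem has one layer.

\begin{definition}[One-layer problem \cite{dls23}]\label{def:one}
Given $A_1\in\R^{n\times d}$, $W=\diag(w)\in\R^{n\times n}$ and $b\in\R^n_{\ge0}$ with $\|b\|_1\le1$, minimize over $x\in\R^d$
\begin{align*}
L_{\tot}(x):=\frac12\|\sigma(A_1x)-b\|_2^2+\frac12\|WA_1x\|_2^2 .
\end{align*}
\end{definition}

Li, Song, Wang and Yin \cite{lswy23} put a second layer after the softmax.

\begin{definition}[Two-layer problem \cite{lswy23}]\label{def:two}
Let $A_1\in\R^{n\times d}$, $A_2\in\R^{m\times n}$, $b\in\R^m$ and $W=\diag(w)\in\R^{n\times n}$. Let $h:\R\to\R$ act entrywise. Suppose that $h$ and $h'$ are $L_h$-Lipschitz, $\|A_2\|\le R$, $\|b\|_2\le R$ and $\|h(A_2\one/n)\|_2\le R_h$. Minimize over $x\in\R^d$
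\begin{align*}
L_{\tot}(x):=\frac12\|h(A_2\,\sigma(A_1x))-b\|_2^2+\frac12\|WA_1x\|_2^2 .
\end{align*}
\end{definition}

In both problems we call the first term $L(x)$ and the second term $L_{\reg}(x)$. Unlike \cite{dls23,lswy23}, we place no bound on $\|A_1\|$ or $\|x\|_2$.

\subsection{Our Motivations and Results}

The theorem of \cite{lswy23} requires $w_i^2>12R_hL_hR(R+R_h)$ for every $i$, together with a starting point very close to the minimizer. With such weights the penalty overrides all negative curvature of the network. Consequently the one-layer and two-layer theorems give the same guarantees, and the effect of depth cannot be seen. It is natural to let $\lambda=\min_iw_i^2$ be small and ask:
\begin{center}
\emph{What does global minimization cost as a function of $\lambda$, and does the second layer change it?}
\end{center}
We determine the exponent of this cost for both problems. In the informal statements, $R$, $R_h$ and $L_h$ are constants.

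\begin{theorem}[Informal version of Theorems~\ref{thm:two} and~\ref{thm:one}]\label{thm:upper_informal}
Let $\lambda\in(0,1/2]$, $\epsilon\in(0,0.1)$ and $w_i^2\ge\lambda$ for all $i$. A deterministic algorithm finds $\wt x$ with $L_{\tot}(\wt x)\le\min_xL_{\tot}(x)+\epsilon$ in time
\begin{itemize}
\item $(1/(\lambda\epsilon))^{O(\lambda^{-2/3}\log^2(1/\lambda))}\cdot\poly(n,m,d)$ for the two-layer problem,
\item $\exp(O(\lambda^{-1/2}\log^4(n/(\lambda\epsilon))))\cdot\poly(n,d)$ for the one-layer problem.
\end{itemize}
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower_informal}
Assume the Exponential Time Hypothesis (ETH), and let $\epsilon=\lambda$. The two-layer problem cannot be solved in time $2^{o(\lambda^{-2/3})}\poly(n,m,d)$. The one-layer problem cannot be solved in time $2^{o(\lambda^{-1/2})}\poly(n,d)$.
\end{theorem}

Here is where the exponents come from. Let $f$ be the softmax vector, let $q$ be the gradient of $L$ with respect to $f$, and let $\mu=\langle f,q\rangle$. The Hessian of $L$ in the logits contains the diagonal term $\diag(f_i(q_i-\mu))$. A second layer bounds $q$ only in $\ell_2$. Hence $k$ coordinates can have $f_i\approx1/k$ and $|q_i|\approx k^{-1/2}$, and their curvature exceeds $\lambda$ as long as $k\lesssim\lambda^{-2/3}$. With one layer $q$ is bounded in $\ell_1$, and the same count gives $\lambda^{-1/2}$. This suggests guessing that many logits and solving for the rest.

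Two obstacles remain. First, the term $-\mu f_i$ comes from the normalization of the softmax and can exceed $\lambda$ in size on about $1/\lambda$ coordinates. That is too many to guess. We prove that at a \emph{global} minimizer, a large positive $\mu$ forces all these coordinates to have small leverage (Lemma~\ref{lem:leverage}). It follows that whenever a Newton step fails, a step along a single row of $A_1$ makes substantial progress (Lemma~\ref{lem:dichotomy}). Second, naming a coordinate costs $\log n$ bits. For two layers we remove this dependence on $n$ by a coarse run of the same method, which locates most of the relevant coordinates.

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} normalizes the problem. Section~\ref{sec:min} studies global minimizers. Section~\ref{sec:newton} describes the Newton method, and Section~\ref{sec:hard} describes the hard instances. Section~\ref{sec:main} combines these parts into the main theorems. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

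\section{Related Work}\label{sec:related}

\paragraph{Softmax regression.}
The penalty $\frac12\|WA_1x\|_2^2$ and its use with approximate Newton methods appear in \cite{lsz23} for exponential regression and in \cite{dls23} for softmax regression. The paper \cite{dsx23} puts a ReLU layer before the softmax, and \cite{lswy23} puts a smooth layer after it. The guarantees in \cite{dls23,lswy23} are local and assume weights that make the loss convex. From \cite{dls23} we take the idea of using $A_1^\top W^2A_1$ as the approximate Hessian. We know of no earlier algorithm for either problem that is subexponential in $1/\lambda$, and of no matching lower bound.

\paragraph{Attention and shallow networks.}
Recent work gives spectral conditions under which softmax fixed point maps are stable \cite{w26}, proves global convergence of preconditioned training for a self-attention model \cite{gsb26}, and shows that optimizing an attention output is NP-hard when a query and a key vary in boxes \cite{a26}. For norm-bounded networks, \cite{zlwj15} gives algorithms whose time is polynomial in the dimension and exponential in a power of $1/\epsilon$, and \cite{gkmr21} proves lower bounds of this kind for ReLU networks. Our two-layer bound is polynomial in $1/\epsilon$ for each fixed $\lambda$.

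\paragraph{Global optimization by enumeration.}
Searching a grid in the few nonconvex directions and solving a convex problem in the others is a classical idea \cite{v92}. Conditioning on few coordinates gives subexponential algorithms for free energies \cite{jkr19}. Our row steps are matching pursuit steps \cite{mz93}, and enumerating the choices of a short greedy procedure is familiar from clustering \cite{bhi02}. The capped softmax in Section~\ref{sec:newton} is the constrained softmax of \cite{mk17}.

\section{Preliminary}\label{sec:prelim}

Section~\ref{sub:def} extracts what we need from the outer layer. Section~\ref{sub:reg} normalizes the penalty.

\paragraph{Notations.}
We write $\Delta_n$ for the probability simplex, $\circ$ for the entrywise product, $\|\cdot\|$ for the spectral norm, and $\nnz$ for the number of nonzero entries. For $S\subseteq[n]$, the complement is $S^c$ and the restriction of a vector $v$ is $v_S$. As in \cite{lswy23}, upper bounds count operations on real numbers, including evaluations of elementary functions, $h$ and $h'$. We put
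\begin{align*}
\mathcal T:=\nnz(A_1)+\nnz(A_2)+d^2+m+n\log(2n),
\end{align*}
with $A_2=I_n$ in the one-layer problem. This will be the cost of one step. Throughout, $\lambda\in(0,1/2]$, $\epsilon\in(0,0.1)$, and
\begin{align*}
T:=\ln n,\qquad \ell:=\lceil\ln(300/\lambda)\rceil,\qquad \Lambda:=\ln(1/(\lambda\epsilon)).
\end{align*}

\subsection{Definition}\label{sub:def}

\begin{definition}\label{def:Phi}
For the two-layer problem, let
\begin{align*}
C_0:=R+R_h+RL_h,\qquad G:=RL_h(1+R)(C_0+L_h),\qquad \Phi(f):=\frac1{2G}\|h(A_2f)-b\|_2^2 .
\end{align*}
For the one-layer problem, let $G:=2$ and $\Phi(f):=\frac1{2G}\|f-b\|_2^2$.
\end{definition}

\begin{fact}\label{fac:Phi}
For $f,f'\in\Delta_n$ we have $\|\nabla\Phi(f)\|_2\le1$ and $\|\nabla\Phi(f)-\nabla\Phi(f')\|_2\le\|f-f'\|_2$. In the one-layer problem, $\nabla\Phi(f)=(f-b)/2$ and $\|\nabla\Phi(f)\|_1\le1$.
\end{fact}
\begin{proof}
The one-layer claims are immediate. For two layers, let $c(f):=h(A_2f)-b$. Since $\|f-\one/n\|_2\le1$, we have $\|c(f)\|_2\le C_0$. Also $|h'|\le L_h$. So $G\nabla\Phi(f)=A_2^\top(h'(A_2f)\circ c(f))$ has norm at most $RL_hC_0$ and Lipschitz constant at most $R^2L_h(C_0+L_h)$. Both are at most $G$.
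\end{proof}

\subsection{Regularization}\label{sub:reg}

For the upper bounds we assume $w_i^2\ge G\lambda$ for all $i$. The loss depends only on $A_1x$, so after deleting columns we may assume that $A_1$ has full column rank.

\begin{definition}\label{def:F}
Let $C^\top C=A_1^\top W^2A_1/G$ be a Cholesky factorization. Let $A:=A_1C^{-1}$, with rows $a_1,\dots,a_n$, and let
\begin{align*}
F(y):=\Phi(\sigma(Ay))+\frac12\|y\|_2^2 .
\end{align*}
For $S\subseteq[n]$, let $\Pi_S$ be the orthogonal projection onto $\{u:\langle a_i,u\rangle=0\text{ for all }i\in S\}$.
\end{definition}

Then $L_{\tot}(x)=G\cdot F(Cx)$. Since $\lambda\|A_1x\|_2^2\le\|Cx\|_2^2$, we have
\begin{align}\label{eq:A}
\|A\|\le\lambda^{-1/2}.
\end{align}
Up to scaling, $\|\Pi_Sa_i\|_2^2$ is the leverage score of row $i$ once the logits in $S$ are fixed.

\section{Properties of Global Minimizers}\label{sec:min}

The function $F$ is continuous and coercive. Fix any global minimizer $y^*$ and put
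\begin{align*}
z^*:=Ay^*,\qquad f^*:=\sigma(z^*),\qquad q^*:=\nabla\Phi(f^*),\qquad \mu^*:=\langle f^*,q^*\rangle .
\end{align*}
We call a coordinate $i$ \emph{active} if $f_i^*>\lambda/100$.

\subsection{Gradient and Norm Bounds}

\begin{lemma}\label{lem:basic}
We have
\begin{itemize}
\item Part 1. $\|y^*\|_2^2\le2$, $\|z^*\|_2^2\le2/\lambda$ and $|\mu^*|\le1$.
\item Part 2. $y^*+A^\top(f^*\circ(q^*-\mu^*\one))=0$.
\item Part 3. If $T\ge2\ell$, then $z_i^*\ge T/2$ for every active $i$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} From $F(y^*)\le F(0)$ we get $\frac12\|y^*\|_2^2\le\Phi(\one/n)-\Phi(f^*)\le1$. The other bounds follow from Eq.~\eqref{eq:A} and Fact~\ref{fac:Phi}.

{\bf Proof of Part 2.} The Jacobian of $\sigma$ at $z^*$ is $\diag(f^*)-f^*f^{*\top}$, so the left side is $\nabla F(y^*)$.

{\bf Proof of Part 3.} Here $n\ge2/\lambda$, so the mean of $z^*$ is at least $-\|z^*\|_2/\sqrt n\ge-1$. Jensen's inequality gives $\sum_je^{z_j^*}\ge n/e$. For active $i$, this yields $e^{z_i^*}\ge\lambda n/(100e)\ge e^{T-\ell}\ge e^{T/2}$.
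\end{proof}

\subsection{Leverage is Small}

The next definition describes the sets of logits that we want to guess.

\begin{definition}[Good set]\label{def:good}
A set $S\subseteq[n]$ is \emph{$(\tau,\theta)$-good} if every $i\notin S$ satisfies
\begin{itemize}
\item $f_i^*\le\tau$ and $|q_i^*|\le\theta$,
\item if $\mu^*\ge20\theta$ and $i$ is active, then $\|\Pi_Sa_i\|_2\le20\ell/\mu^*$.
\end{itemize}
\end{definition}

Enlarging $S$ does not increase $\|\Pi_Sa_i\|_2$, so supersets of good sets are good. Our key lemma says that the second condition costs only one more coordinate. If it failed, we could move mass to a coordinate of high leverage for a small penalty and reach a better point. This move can change a logit by $\ell$, so the proof uses more than local optimality.

\begin{lemma}[Proved in Appendix~\ref{app:leverage}]\label{lem:leverage}
If the following conditions hold
\begin{itemize}
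\item $0<\tau\le\theta\le1$,
\item $f_i^*\le\tau$ and $|q_i^*|\le\theta$ for every $i\notin S$,
\end{itemize}
then $S\cup\{j\}$ is $(\tau,\theta)$-good for some $j\in[n]$.
\end{lemma}

\section{Approximate Newton Method}\label{sec:newton}

Section~\ref{sub:cap} introduces the capped softmax. Section~\ref{sub:update} defines the two update rules. Section~\ref{sub:search} shows that a good set suffices to find $y^*$.

\subsection{Capped Softmax}\label{sub:cap}

For $\kappa\in(0,1]^n$ with $\sum_i\kappa_i\ge1$, let $\sigma_\kappa(z)_i:=\min\{\kappa_i,te^{z_i}\}$, where $t>0$ makes the entries sum to one. Each entry is continuous and nondecreasing in $t$, so this vector exists and is unique. It can be computed by sorting. If $\sigma(z)\le\kappa$ entrywise, then $\sigma_\kappa(z)=\sigma(z)$.

\begin{lemma}\label{lem:cap}
Let $f=\sigma_\kappa(z)$, $f'=\sigma_\kappa(z')$, $\delta=f-f'$, $v=z-z'$ and $M_i=\max\{f_i,f_i'\}$. Then
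\begin{align*}
\sum_i\delta_i^2/M_i\le\langle\delta,v\rangle\le\sum_iM_iv_i^2 .
\end{align*}
\end{lemma}
\begin{proof}
We can write $z_i=\ln f_i-\ln t+s_i$, where $s_i\ge0$, and $s_i>0$ only if $f_i=\kappa_i$. Thus $\delta_is_i\ge0$. In the same way, $\delta_is_i'\le0$ for the corresponding numbers of $z'$. Since $\sum_i\delta_i=0$,
\begin{align*}
\langle\delta,v\rangle\ge\sum_i\delta_i(\ln f_i-\ln f_i')\ge\sum_i\delta_i^2/M_i .
\end{align*}
By Cauchy--Schwarz, $\langle\delta,v\rangle^2\le(\sum_i\delta_i^2/M_i)(\sum_iM_iv_i^2)\le\langle\delta,v\rangle\sum_iM_iv_i^2$.
\end{proof}

\subsection{Update Rule}\label{sub:update}

\begin{definition}[Newton direction]\label{def:D}
Let $S\subseteq[n]$, $\tau\in[\lambda/100,1]$, $\theta\in(0,1]$ and $\mu\in[-1,1]$. Define
\begin{align*}
\kappa_i:=\begin{cases}
1&\text{if }i\in S,\\
\lambda/100&\text{if }i\notin S,\ \mu\ge20\theta\text{ and }\|\Pi_Sa_i\|_2>20\ell/\mu,\\
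\tau&\text{otherwise.}
\end{cases}
\end{align*}
We discard any parameters with $\sum_i\kappa_i<1$. Let $\wh f(y):=\sigma_\kappa(Ay)$, and let $\wh q(y)$ be $\nabla\Phi(\wh f(y))$ with each entry clipped to $[-\theta,\theta]$. Define
\begin{align*}
D(y):=\Pi_S\Big(y+A^\top\big(\wh f(y)\circ(\wh q(y)-\mu\one)\big)\Big),\qquad \gamma:=\sqrt{\theta/(200\ell^2)} .
\end{align*}
\end{definition}

A \emph{Newton step} replaces $y$ by $y-\frac{\lambda^2}{100}D(y)$. In the variable $x$, this is a damped step with approximate Hessian $A_1^\top W^2A_1$ that keeps the logits in $S$ fixed. A \emph{row step of length $t$} replaces $y$ by $y\pm t\,\Pi_Sa_i/\|\Pi_Sa_i\|_2$, for some $i$ with $\Pi_Sa_i\ne0$.

\begin{definition}\label{def:fine}
The pair $(\tau,\theta)$ is \emph{fine} if $\tau=\lambda/(100\theta)$ and either $\theta\ge\lambda^{1/3}$, or the problem has one layer and $\theta\ge\lambda^{1/2}$. Let $r_0:=0$ for a fine pair and $r_0:=200\theta\sqrt{\tau/\lambda}$ otherwise.
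\end{definition}

\begin{lemma}[Proved in Appendix~\ref{app:dichotomy}]\label{lem:dichotomy}
In the setting of Definition~\ref{def:D}, we have
\begin{itemize}
\item Part 1. $D$ is $(4/\lambda)$-Lipschitz on $\R^d$.
\item Part 2. Let $u=y-y'$ satisfy $\Pi_Su=u$ and $r:=\|u\|_2\ge r_0$. Then at least one of the following holds:
\begin{itemize}
\item[(a)] $\langle D(y)-D(y'),u\rangle\ge r^2/2$;
\item[(b)] $\mu\ge20\theta$, and $|\langle\Pi_Sa_i,u\rangle|>\gamma r\|\Pi_Sa_i\|_2$ for some $i$.
\end{itemize}
\end{itemize}
\end{lemma}

\subsection{Search from a Good Set}\label{sub:search}

We do not know which alternative of Lemma~\ref{lem:dichotomy} holds at a given iterate. However, few row steps are needed, so Algorithm~\ref{alg:search} can try all ways of inserting them.

\begin{algorithm}[!ht]\caption{Search with the logits in $S$ fixed.}\label{alg:search}
\begin{algorithmic}[1]
\Procedure{Search}{$S,\tau,\theta$}
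\State $\rho\gets\lambda\epsilon/4$, \ $\eta\gets\lambda\rho/20$, \ $J\gets\lceil\log_2(1/\rho)\rceil$, \ $N_0\gets\lceil600/\lambda^2\rceil$
\State Compute an orthonormal basis of $\mathrm{span}\{a_i:i\in S\}$
\State $Y\gets$ the points of this span with all coordinates in $[-2,2]\cap\frac{\eta}{|S|+1}\mathbb Z$
\For{each $\mu\in[-1,1]\cap(-1+\eta\mathbb Z)$ and each $y_0\in Y$}
\State $K\gets\lceil3/\gamma^2\rceil$ if $\mu\ge20\theta$, and $K\gets0$ otherwise
\State A \emph{schedule} has phases $j=0,\dots,J$. Phase $j$ is a sequence, in any order, of at most $N_0$ Newton steps and at most $K$ row steps of length $\gamma2^{-j}$.
\State Run every schedule from $y_0$ and record its last point
\EndFor
\State \Return the recorded points
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Proved in Appendix~\ref{app:search}]\label{lem:search}
Let $\tau\in[\lambda/100,1]$, $\theta\in(0,1]$ and $|S|=O(1/\lambda)$. Then
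\begin{itemize}
\item Part 1. If $S$ is $(\tau,\theta)$-good, some output $y$ of $\textsc{Search}(S,\tau,\theta)$ has $\|y-y^*\|_2\le r_0+\lambda\epsilon/2$.
\item Part 2. Given $C$ and the norms $\|a_i\|_2$, the procedure has at most $\mathcal N$ outputs and takes time $\mathcal N\cdot\mathcal T$, where
\begin{align*}
\ln\mathcal N=O\big(\Lambda\cdot(|S|+\theta^{-1}\ell^2(\ell+T))\big).
\end{align*}
If $\theta=1$, this improves to $\ln\mathcal N=O(\Lambda\cdot(|S|+\ell))$.
\end{itemize}
\end{lemma}

\section{Hard Instances}\label{sec:hard}

ETH \cite{ip01} states that, for some $c>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{cN})$. In NAE-3SAT every clause has three literals and is satisfied when they are not all equal. The sparsification lemma \cite{ipz01} and the usual linear-size reduction from 3-SAT give the following fact.

\begin{fact}\label{fac:eth}
Under ETH, NAE-3SAT cannot be decided in time $2^{o(N)}$, where $N$ is the number of variables plus the number of clauses.
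\end{fact}

Fix a formula with $d$ variables. Identify a literal with $x_i$ or $-x_i$, and ``true'' with ``positive''. Let $t_1(x),\dots,t_N(x)$ be the following linear forms: $x_i$ for each variable, and the sum of the three literals for each clause. Put
\begin{align*}
u_j:=\cosh t_j(x),\qquad \ov u:=\frac1N\sum_ju_j,\qquad \nu:=\frac1N\sum_j(u_j-\ov u)^2 .
\end{align*}
A vector $x\in\{\pm1\}^d$ satisfies the formula exactly when all $|t_j(x)|$ are equal. We therefore look for losses that penalize $\nu$ and keep $\ov u$ away from $1$.

\begin{definition}\label{def:gap}
Let $\mathcal B:=[3/2,4]\times[0,1]$. A loss $L$ has \emph{gap} $s>0$ if $L(x)=\Psi(\ov u,\nu)$ for a function $\Psi$ on $[1,\infty)\times[0,\infty)$ such that
\begin{itemize}
\item for some $u_0\in[3/2,4]$, we have $\Psi(\ov u,\nu)\ge\Psi(u_0,0)+s$ outside $\mathcal B$,
\item $\Psi(\ov u,\nu)\ge\Psi(\ov u,0)+s\nu$ on $\mathcal B$.
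\end{itemize}
\end{definition}

\begin{lemma}[Proved in Appendix~\ref{app:decode}]\label{lem:decode}
If the following conditions hold
\begin{itemize}
\item the formula is satisfiable and $L$ has gap $s$,
\item $L_{\reg}(x)=\beta\sum_jt_j(x)^2$, where $0<\beta\le s/(200N)$,
\item $L_{\tot}(\wt x)\le\min_xL_{\tot}(x)+s/(200N)$,
\end{itemize}
then the signs of $\wt x$ form a satisfying assignment.
\end{lemma}

\begin{lemma}[Proved in Appendix~\ref{app:instances}]\label{lem:instances}
Let $N$ be large enough and let $W=w_0I_n$ for a scalar $w_0$. In polynomial time we can construct the following instances, whose entries are rational numbers with $O(\log N)$ bits.
\begin{itemize}
\item Part 1. A two-layer instance with $n=6N+1$, $m=1$, $h(t)=t$ and $R=R_h=2$. Its target $b$ is a column of $A_2$, its gap is $1/(5400\lceil\sqrt N\rceil)$, and $L_{\reg}=5w_0^2\sum_jt_j^2$.
\item Part 2. A one-layer instance with $n=6N$ and $b\in\Delta_n$. Its gap is $1/(144N)$, and $L_{\reg}=w_0^2\sum_jt_j^2$.
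\end{itemize}
\end{lemma}

\section{Main Results}\label{sec:main}

It remains to list a family of sets that contains a good one. Algorithm~\ref{alg:main} does this with a number of candidates that does not depend on $n$.

\begin{algorithm}[!ht]\caption{Main algorithm for the two-layer problem.}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $C$ and all $\|a_i\|_2$
\State $\theta\gets\lambda^{1/3}$, \ $k\gets\lambda^{-2/3}$, \ $\tau_1\gets T/k$, \ $\tau_2\gets1/(100k)$, \ $\mathcal L\gets\emptyset$
\If{$T<2\ell$} \Comment{Case 1}
\State Add $\textsc{Search}(S,\tau_2,\theta)$ to $\mathcal L$ for each $S$ with $|S|\le101k+1$
\ElsIf{$T\ge\sqrt k$} \Comment{Case 2}
\State Add $\textsc{Search}(S,\lambda/100,1)$ to $\mathcal L$ for each $S$ with $|S|\le8/(\lambda T^2)$
\Else \Comment{Case 3}
\For{each $p\in\tau_1\mathbb Z_{\ge0}^n$ with $\|p\|_1\le1$, and each $S'$ with $|S'|\le4T+1$}
\State $\ov q\gets\nabla\Phi(\ov p)$, where $\ov p$ is the Euclidean projection of $p$ onto $\Delta_n$
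\State $S\gets\supp(p)\cup\{i:|\ov q_i|>\theta/2\}\cup S'$
\For{each $\ov y\in\textsc{Search}(S,\tau_1,\theta)$ with $\|\ov y\|_2\le203$}
\State $I\gets\{i:\langle a_i,\ov y\rangle\ge T/4\}$
\For{each $S''$ with $|S''\cap I|\le100k$ and $|S''\setminus I|\le10^6k/T$}
\State Add $\textsc{Search}(S\cup S'',\tau_2,\theta)$ to $\mathcal L$
\EndFor
\EndFor
\EndFor
\EndIf
\State \Return $\wt x=C^{-1}\wt y$, where $\wt y$ minimizes $F$ over $\mathcal L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Formal version of Theorem~\ref{thm:upper_informal}, two layers]\label{thm:two}
If the following conditions hold
\begin{itemize}
\item $L_{\tot}$ is as in Definition~\ref{def:two} and $G$ is as in Definition~\ref{def:Phi},
\item $\lambda\in(0,1/2]$, $\epsilon\in(0,0.1)$ and $w_i^2\ge G\lambda$ for all $i\in[n]$,
\end{itemize}
then Algorithm~\ref{alg:main} satisfies
\begin{itemize}
\item Part 1. Every global minimizer of $F$ is within distance $\lambda\epsilon/2$ of a point of $\mathcal L$.
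\item Part 2. $L_{\tot}(\wt x)\le\min_xL_{\tot}(x)+G\epsilon$.
\item Part 3. The running time is
$O(nd^2)+(1/(\lambda\epsilon))^{O(\lambda^{-2/3}\log^2(1/\lambda))}\cdot\mathcal T$,
where the hidden constants are absolute.
\end{itemize}
\end{theorem}

\begin{proof}
Note that $k=\theta^{-2}=\theta/\lambda$, and that the pairs $(\tau_2,\theta)$ and $(\lambda/100,1)$ are fine.

{\bf Proof of Part 1.} Fix a global minimizer $y^*$. By Lemma~\ref{lem:search}, it suffices to show that some call with a fine pair receives a good set.

\emph{Case 1.} At most $100k$ coordinates have $f_i^*>\tau_2$, and at most $k$ have $|q_i^*|>\theta$. Lemma~\ref{lem:leverage} gives a good set of size at most $101k+1$.

\emph{Case 2.} By Parts 1 and 3 of Lemma~\ref{lem:basic}, at most $8/(\lambda T^2)$ coordinates are active. They form a $(\lambda/100,1)$-good set.

\emph{Case 3.} Here $\theta T<1$, so $\lambda\le\tau_1=T\theta^2\le\theta$. Take $p_i:=\tau_1\lfloor f_i^*/\tau_1\rfloor$. Its support contains every $i$ with $f_i^*>\tau_1$. We have
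\begin{align*}
\|\ov q-q^*\|_2^2\le\|\ov p-f^*\|_2^2\le\|p-f^*\|_2^2\le\tau_1,
\end{align*}
where the first step uses Fact~\ref{fac:Phi}, the second uses $f^*\in\Delta_n$, and the third uses $0\le f_i^*-p_i\le\min\{\tau_1,f_i^*\}$. So at most $4\tau_1/\theta^2=4T$ coordinates have both $|q_i^*|>\theta$ and $|\ov q_i|\le\theta/2$. Let $S'$ consist of these coordinates and the one supplied by Lemma~\ref{lem:leverage}. Then $S$ is $(\tau_1,\theta)$-good.

For this pair, $r_0=200\sqrt{\theta T}$. By Lemma~\ref{lem:search}, some output $\ov y$ has $\|\ov y-y^*\|_2\le201\sqrt{\theta T}$. Hence $\|\ov y\|_2\le203$, and Eq.~\eqref{eq:A} gives
\begin{align*}
\|A\ov y-z^*\|_2^2\le201^2\,kT .
\end{align*}
By Part 3 of Lemma~\ref{lem:basic}, each active coordinate outside $I$ contributes at least $T^2/16$ to the left side. There are therefore at most $10^6k/T$ of them. The set $S'':=\{i:f_i^*>\tau_2\}$ has at most $100k$ elements, all active, so the algorithm tries it. The union $S\cup S''$ is $(\tau_2,\theta)$-good.

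{\bf Proof of Part 2.} Take $y\in\mathcal L$ with $r:=\|y-y^*\|_2\le\lambda\epsilon/2$. Both $\Phi$ and $\sigma$ are $1$-Lipschitz, so
$F(y)-F(y^*)\le\lambda^{-1/2}r+\sqrt2r+r^2/2\le\epsilon$.

{\bf Proof of Part 3.} The first line takes time $O(nd^2)$. The number of multisets of at most $s$ elements of $[n]$ is at most $(n+1)^s$, which is at most $e^{2Ts}$ in Cases 2 and 3.
\begin{itemize}
\item Case 1 tries $e^{O(k\ell)}$ sets, since $T<2\ell$.
\item Case 2 tries at most $e^{16/(\lambda T)}\le e^{16k}$ sets.
\item Case 3 tries at most $e^{2k}$ vectors $p$ and $e^{10T^2}\le e^{10k}$ sets $S'$. Eq.~\eqref{eq:A} gives $|I|=O(1/\lambda)$, so it tries $e^{O(k\ell)}$ sets $S''$ for each $\ov y$.
\end{itemize}
Every set passed to \textsc{Search} has size $O(k)$. In Cases 1 and 3 we have $\ell+T=O(\sqrt k)$ and $\theta^{-1}=\sqrt k$. In Case 2 the third argument of \textsc{Search} is $1$. So Part 2 of Lemma~\ref{lem:search} gives $\ln\mathcal N=O(k\ell^2\Lambda)$ for every call. Calls are nested at most two deep, so the remaining time is $e^{O(k\ell^2\Lambda)}\,\mathcal T$.
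\end{proof}

\begin{remark}[More layers]
The proof uses the outer layer only through Fact~\ref{fac:Phi}. It therefore applies to any loss that has a bounded, Lipschitz gradient as a function of $\sigma(A_1x)\in\Delta_n$. This includes any fixed number of further layers with the bounds of Definition~\ref{def:two}. Only $G$ and the cost of one step change.
\end{remark}

\begin{theorem}[Formal version of Theorem~\ref{thm:upper_informal}, one layer]\label{thm:one}
Let $L_{\tot}$ be as in Definition~\ref{def:one}. Let $\lambda\in(0,1/2]$, $\epsilon\in(0,0.1)$ and $w_i^2\ge2\lambda$ for all $i$. We can find $\wt x$ with $L_{\tot}(\wt x)\le\min_xL_{\tot}(x)+2\epsilon$ in time
\begin{align*}
O(nd^2)+\exp\big(O(\lambda^{-1/2}\log^4(n/(\lambda\epsilon)))\big)\cdot\mathcal T .
\end{align*}
\end{theorem}
\begin{proof}
Take the fine pair $\theta=\sqrt\lambda$, $\tau=\theta/100$. Since $\|f^*\|_1=1$ and $\|q^*\|_1\le1$, Lemma~\ref{lem:leverage} gives a good set of size at most $101/\theta+1$. Run $\textsc{Search}(S,\tau,\theta)$ on all sets of at most this size and keep the best point. The time follows from Part 2 of Lemma~\ref{lem:search}. The accuracy follows as in Theorem~\ref{thm:two}.
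\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:lower_informal}]\label{thm:lower}
Assume ETH. Consider Turing machines that receive a rational instance of bit length $B$ with $W^2=\lambda I_n$, and output $\wt x$ with $L_{\tot}(\wt x)\le\min_xL_{\tot}(x)+\lambda$.
\begin{itemize}
\item Part 1. For the two-layer problem, none runs in time $2^{o(\lambda^{-2/3})}\poly(B)$. This holds even when $m=1$, $h(t)=t$, $R=R_h=2$ and $b$ is a column of $A_2$.
\item Part 2. For the one-layer problem, none runs in time $2^{o(\lambda^{-1/2})}\poly(B)$. This holds even when $b\in\Delta_n$.
\end{itemize}
\end{theorem}
\begin{proof}
Given a formula, build the instance of Lemma~\ref{lem:instances} and let $s$ be its gap. Let $1/w_0$ be the least positive integer with $5w_0^2\le s/(200N)$. Then $\lambda=w_0^2$ is $\Theta(N^{-3/2})$ in Part 1 and $\Theta(N^{-2})$ in Part 2. Run the machine and test whether the signs of its output satisfy the formula. By Lemma~\ref{lem:decode}, this decides NAE-3SAT in time $2^{o(N)}$, contradicting Fact~\ref{fac:eth}.
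\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied the two-layer regression problem of \cite{lswy23} with an arbitrarily small penalty and no starting point. Under ETH, its worst-case cost at accuracy $\lambda$ is $\exp(\lambda^{-2/3+o(1)})$, up to polynomial factors in the dimensions. For the one-layer problem the exponent is $1/2$. The difference arises because the gradient entering the softmax is bounded in $\ell_1$ with one layer and only in $\ell_2$ with two. Our algorithms identify these exponents and are not meant to be practical. We leave open whether the logarithmic factors can be removed, including the factors of $\log n$ in the one-layer bound.

\begin{thebibliography}{GKMR21}\small
\bibitem[A26]{a26} M. Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026.
\bibitem[BHI02]{bhi02} M. B\u{a}doiu, S. Har-Peled and P. Indyk. Approximate clustering via core-sets. In \emph{STOC}, 2002.
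\bibitem[DLS23]{dls23} Y. Deng, Z. Li and Z. Song. Attention scheme inspired softmax regression. arXiv:2304.10411, 2023.
\bibitem[DSX23]{dsx23} Y. Deng, Z. Song and S. Xie. Convergence of two-layer regression with nonlinear units. arXiv preprint, 2023.
\bibitem[GKMR21]{gkmr21} S. Goel, A. Klivans, P. Manurangsi and D. Reichman. Tight hardness results for training depth-2 ReLU networks. In \emph{ITCS}, 2021. arXiv:2011.13550.
\bibitem[GSB26]{gsb26} G. Goel, M. Soltanolkotabi and P. Bartlett. Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514, 2026.
\bibitem[IP01]{ip01} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.}, 62(2), 2001.
\bibitem[IPZ01]{ipz01} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem[JKR19]{jkr19} V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In \emph{STOC}, 2019.
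\bibitem[LSWY23]{lswy23} Z. Li, Z. Song, Z. Wang and J. Yin. Local convergence of approximate Newton method for two layer nonlinear regression. arXiv preprint, November 2023.
\bibitem[LSZ23]{lsz23} Z. Li, Z. Song and T. Zhou. Solving regularized exp, cosh and sinh regression problems. arXiv preprint, 2023.
\bibitem[MK17]{mk17} A. Martins and J. Kreutzer. Learning what's easy: fully differentiable neural easy-first taggers. In \emph{EMNLP}, 2017.
\bibitem[MZ93]{mz93} S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. \emph{IEEE Trans. Signal Process.}, 41(12), 1993.
\bibitem[V92]{v92} S. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.}, 57, 1992.
\bibitem[VSP+17]{vsp+17} A. Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.
\bibitem[W26]{w26} T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.
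\bibitem[ZLWJ15]{zlwj15} Y. Zhang, J. Lee, M. Wainwright and M. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948, 2015.
\end{thebibliography}

\appendix

\paragraph{Roadmap.}
Appendix~\ref{app:leverage} proves the leverage bound. Appendix~\ref{app:newton} analyzes the Newton method. Appendix~\ref{app:hard} analyzes the hard instances.

\section{Leverage is Small}\label{app:leverage}

\begin{fact}\label{fac:phi}
Let $\phi(t):=e^t-1-t\ge0$. For all $t\in\R$, we have $(e^t-1)^2\le4\phi(t)+4\phi(t)^2$ and $e^t\le2\phi(t)+2$.
\end{fact}
\begin{proof}
Let $\delta=e^t-1$. Then $\phi=\int_0^\delta\frac{s}{1+s}\,\mathrm ds\ge\frac{\delta^2}{2(1+|\delta|)}$. Hence $\delta^2\le2\phi+2\phi|\delta|\le2\phi+2\phi^2+\delta^2/2$, which gives the first claim. The second is equivalent to $2t\le e^t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leverage}]
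Write $\mu=\mu^*$. If $\mu<20\theta$, then $S$ is already good. So let $20\theta\le\mu\le1$. Define
\begin{align*}
U:=\{u\in\R^d:\Pi_Su=u,\ \langle f^*,Au\rangle=0\},\qquad E(u):=\sum_if_i^*\,\phi(\langle a_i,u\rangle).
\end{align*}

{\bf Step 1: the change of $F$ along $U$.} Let $u\in U$, $v=Au$, $E=E(u)$, $f=\sigma(z^*+v)$ and $\delta_i=e^{v_i}-1=v_i+\phi(v_i)$. Since $\sum_if_i^*e^{v_i}=1+E$, we have
\begin{align*}
f-f^*=\frac{f^*\circ\delta-Ef^*}{1+E}.
\end{align*}
Therefore
\begin{align*}
\frac12\|f-f^*\|_2^2\le\|f^*\circ\delta\|_2^2+E^2\le4\theta E+5E^2,
\end{align*}
where the second step uses Fact~\ref{fac:phi}, $v_S=0$, and $f_i^*\le\theta$ outside $S$.

Let $\chi:=\langle f^*\circ q^*,v\rangle$. Part 2 of Lemma~\ref{lem:basic} and $\langle f^*,v\rangle=0$ give $\chi=-\langle y^*,u\rangle$. Since $q_i^*\le\theta$ outside $S$,
\begin{align*}
\langle q^*,f-f^*\rangle=\frac{\chi+\sum_if_i^*q_i^*\phi(v_i)-\mu E}{1+E}\le\frac{\chi-(\mu-\theta)E}{1+E}.
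\end{align*}
We obtain
\begin{align}\label{eq:global}
0\le&~F(y^*+u)-F(y^*)\notag\\
\le&~\langle q^*,f-f^*\rangle+\frac12\|f-f^*\|_2^2-\chi+\frac12\|u\|_2^2\notag\\
\le&~-\frac{(\mu-\theta+\chi)E}{1+E}+4\theta E+5E^2+\frac12\|u\|_2^2,
\end{align}
where the first step is global optimality, the second uses Fact~\ref{fac:Phi}, and the third uses the two bounds above.

{\bf Step 2: $E$ is small on a ball.} Suppose that $u\in U$, $\|u\|_2\le\mu/10$ and $E(u)=\mu/20$. Then $|\chi|\le\sqrt2\|u\|_2\le0.15\mu$, so $\mu-\theta+\chi\ge0.8\mu$. Also $1+E\le1.05$. The right side of Eq.~\eqref{eq:global} is at most
\begin{align*}
(-0.75+0.2+0.25+0.1)\,\mu E<0,
\end{align*}
a contradiction. As $E$ is continuous and $E(0)=0$, we conclude that $E(u)<\mu/20$ for all $u\in U$ with $\|u\|_2\le\mu/10$.

For such $u$ and active $i$, this gives $\phi(\langle a_i,u\rangle)\le5/\lambda$. By Fact~\ref{fac:phi}, $\langle a_i,u\rangle\le\ln(10/\lambda+2)\le\ell$. Let $P$ be the orthogonal projection onto $U$. Maximizing over $u$, we get
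\begin{align}\label{eq:PU}
\|Pa_i\|_2\le10\ell/\mu\qquad\text{for every active }i.
\end{align}

{\bf Step 3: one more coordinate.} The space $U$ has codimension at most one in the range of $\Pi_S$. So $\Pi_Sa_i=Pa_i+\beta_i\xi$ for a fixed vector $\xi$ and scalars $\beta_i$. If $\beta_i=0$ for every active $i$, then $S$ is good by Eq.~\eqref{eq:PU}. Otherwise choose an active $j$ with the largest $|\beta_j|$. For active $i$, let $t=\beta_i/\beta_j\in[-1,1]$. Then
\begin{align*}
\|\Pi_{S\cup\{j\}}a_i\|_2\le\|\Pi_S(a_i-ta_j)\|_2=\|Pa_i-tPa_j\|_2\le20\ell/\mu,
\end{align*}
where the first step holds because its left side is the distance from $a_i$ to the span of the rows in $S\cup\{j\}$.
\end{proof}

\section{Approximate Newton Method}\label{app:newton}

\subsection{One of the Two Steps Makes Progress}\label{app:dichotomy}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Let $u=y-y'$, $r=\|u\|_2$ and $v=Au$, so $\|v\|_2^2\le r^2/\lambda$. Let $f,q$ and $f',q'$ be the values of $\wh f,\wh q$ at $y$ and $y'$. Let $\delta$ and $M_i$ be as in Lemma~\ref{lem:cap}. Clipping is $1$-Lipschitz in each entry, so $\|q-q'\|_2\le\|\delta\|_2$. In the one-layer problem we even have $|q_i-q_i'|\le|\delta_i|$.

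{\bf Proof of Part 1.} Lemma~\ref{lem:cap} gives $\|\delta\|_2\le\|v\|_2$. The vector
\begin{align*}
f\circ(q-\mu\one)-f'\circ(q'-\mu\one)=\delta\circ(q-\mu\one)+f'\circ(q-q')
\end{align*}
thus has norm at most $3\|v\|_2$. Hence $\|D(y)-D(y')\|_2\le r+3r/\lambda\le4r/\lambda$.

{\bf Proof of Part 2.} Now $v_S=0$, and $M_i\le\tau$ outside $S$. We have
\begin{align*}
\langle D(y)-D(y'),u\rangle=r^2+X_1-\mu X_2,\qquad X_1:=\langle f\circ q-f'\circ q',v\rangle,\qquad X_2:=\langle\delta,v\rangle\ge0 .
\end{align*}
We first prove
\begin{align}\label{eq:X}
|X_1|+20\theta X_2\le r^2/4 .
\end{align}

Suppose that the pair is fine. Lemma~\ref{lem:cap} gives $\sum_i\delta_i^2/M_i\le X_2\le\tau\|v\|_2^2$. Hence
\begin{align*}
\|\delta\|_2\le\sqrt\tau\,\|v\|_2,\qquad\|\delta_{S^c}\|_2\le\tau\|v\|_2,\qquad20\theta X_2\le0.2r^2 .
\end{align*}
Moreover,
\begin{align*}
|X_1|\le\theta\|\delta_{S^c}\|_2\|v\|_2+\tau\|(q-q')_{S^c}\|_2\|v\|_2 .
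\end{align*}
The first term is at most $0.01r^2$. If $\theta\ge\lambda^{1/3}$, the second is at most $\tau^{3/2}\|v\|_2^2\le0.001r^2$. If there is one layer and $\theta\ge\lambda^{1/2}$, it is at most $\tau^2\|v\|_2^2\le0.001r^2$. This proves Eq.~\eqref{eq:X} for fine pairs.

Suppose that the pair is not fine. Both $f_{S^c}$ and $f'_{S^c}$ have norm at most $\sqrt\tau$. So $|X_1|\le2\theta\sqrt\tau\|v\|_2$ and $X_2\le2\sqrt\tau\|v\|_2$. The left side of Eq.~\eqref{eq:X} is at most $42\theta\sqrt{\tau/\lambda}\,r=0.21r_0r\le r^2/4$.

If $\mu<20\theta$, then Eq.~\eqref{eq:X} gives (a). Now let $\mu\ge20\theta$ and suppose that (b) fails. Each $i\notin S$ has either $M_i\le\lambda/100$ or $\|\Pi_Sa_i\|_2\le20\ell/\mu$. In the latter case $|v_i|=|\langle\Pi_Sa_i,u\rangle|\le20\gamma\ell r/\mu$. Hence
\begin{align*}
\mu X_2\le\mu\sum_iM_iv_i^2\le0.01r^2+2\mu\Big(\frac{20\gamma\ell r}{\mu}\Big)^2=0.01r^2+\frac{4\theta}{\mu}r^2\le0.21r^2,
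\end{align*}
where the first step uses Lemma~\ref{lem:cap}, the second uses $\mu\le1$ and $\sum_iM_i\le2$, and the third uses the definition of $\gamma$. Together with $|X_1|\le r^2/4$, this gives (a).
\end{proof}

\subsection{Some Schedule Succeeds}\label{app:search}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
{\bf Proof of Part 1.} Choose $\mu$ in the grid with $\mu\le\mu^*<\mu+\eta$. Choose $y_0\in Y$ within distance $\eta$ of $y^*-\Pi_Sy^*$. Let $y^\circ:=y_0+\Pi_Sy^*$, so that $\|y^\circ-y^*\|_2\le\eta$.

We claim that $f^*\le\kappa$. This is clear for the caps $1$ and $\tau$. If the middle case in the definition of $\kappa_i$ applies, then $\mu^*\ge20\theta$ and $\|\Pi_Sa_i\|_2>20\ell/\mu^*$. Since $S$ is good, $i$ is not active, and the claim follows.

So these parameters are not discarded, $\wh f(y^*)=f^*$, and $\wh q(y^*)$ equals $q^*$ outside $S$. Since $\Pi_Sa_i=0$ for $i\in S$, Part 2 of Lemma~\ref{lem:basic} gives $D(y^*)=(\mu^*-\mu)\Pi_SA^\top f^*$. By Part 1 of Lemma~\ref{lem:dichotomy},
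\begin{align*}
\|D(y^\circ)\|_2\le\eta/\sqrt\lambda+4\eta/\lambda\le\rho/4 .
\end{align*}

Every iterate $y$ has $u:=y-y^\circ$ in the range of $\Pi_S$. Let $r=\|u\|_2$, and let $r_+$ be the value of $r$ after the next step. Suppose that we are in phase $j$ and
\begin{align}\label{eq:phase}
\max\{2^{-j},\rho,r_0\}\le r<2^{1-j}.
\end{align}
Apply Part 2 of Lemma~\ref{lem:dichotomy} with $y'=y^\circ$. If (a) holds, then $\langle D(y),u\rangle\ge r^2/4$ and $\|D(y)\|_2\le5r/\lambda$. A Newton step gives
\begin{align*}
r_+^2\le r^2-\frac{\lambda^2}{200}r^2+\frac{\lambda^2}{400}r^2=\Big(1-\frac{\lambda^2}{400}\Big)r^2 .
\end{align*}
If (b) holds, then row steps are allowed. Their length $t=\gamma2^{-j}$ lies in $[\gamma r/2,\gamma r]$. The row from (b), with the right sign, gives
\begin{align*}
r_+^2\le r^2-2t\gamma r+t^2\le r^2-t\gamma r\le(1-\gamma^2/2)\,r^2 .
\end{align*}

Take these steps as long as Eq.~\eqref{eq:phase} holds. After $N_0$ Newton steps, or after $\lceil3/\gamma^2\rceil$ row steps, $r^2$ would have shrunk by a factor of at least $e^{3/2}>4$. So the phase ends within its budget, with $r<\max\{2^{-j},\rho,r_0\}$. Initially $r=\|\Pi_Sy^*\|_2<2$, and once $r<\max\{\rho,r_0\}$ we leave all later phases empty. By induction the last point has $r<\max\{\rho,r_0\}$. Its distance from $y^*$ is at most $r_0+\rho+\eta\le r_0+\lambda\epsilon/2$.

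{\bf Proof of Part 2.} There are $e^{O((|S|+1)\Lambda)}$ pairs $(\mu,y_0)$. A phase is described by $K$ slots, each empty or holding a signed row, and by the numbers of Newton steps in the $K+1$ gaps. So there are at most
\begin{align*}
\big((2n+1)^K(N_0+1)^{K+1}\big)^{J+1}=\exp\big(O(\Lambda\cdot(\ell+K(\ell+T)))\big)
\end{align*}
schedules, each with at most $(J+1)(N_0+K)$ steps. We have $K=O(\ell^2/\theta)$, and $K=0$ if $\theta=1$.

A product with $A$, $A^\top$ or $\Pi_S$ costs $O(\nnz(A_1)+n+d^2)$. Hence one step costs $O(\mathcal T)$. The orthonormal basis and the norms $\|\Pi_Sa_i\|_2$ cost $O((|S|+1)\mathcal T)$, using one product with $A$ per basis vector.
\end{proof}

\begin{remark}
The steps need not be exact. Since $2e^{-3/4}<0.95$ and $2^{-j}\ge\rho/2$, the proof of Part 1 still works if each step has an error in the range of $\Pi_S$ of norm at most $\rho/(50(N_0+K))$. This tolerance is polynomial in $\lambda\epsilon$.
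\end{remark}

\section{Hard Instances}\label{app:hard}

\subsection{Recovering an Assignment}\label{app:decode}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Let $\psi(u):=\arccosh(u)^2$, so that $L_{\reg}=\beta\sum_j\psi(u_j)$. For $u=\cosh t$ with $t>0$,
\begin{align*}
\psi''(u)=-\frac{2(t\cosh t-\sinh t)}{\sinh^3t}\ge-\frac23 .
\end{align*}
Indeed, $t\cosh t-\sinh t$ and $\frac13\sinh^3t$ both vanish at $0$, and their derivatives satisfy $t\sinh t\le\sinh^2t\cosh t$. So $\psi(u)+u^2/3$ is convex on $[1,\infty)$. Jensen's inequality gives
\begin{align}\label{eq:jensen}
L_{\reg}(x)\ge\beta N(\psi(\ov u)-\nu/3).
\end{align}

Let $x_0\in\{\pm1\}^d$ satisfy the formula. For any $u\ge1$, the point $\arccosh(u)\,x_0$ has $u_j=u$ for all $j$. Hence
\begin{align}\label{eq:compare}
L_{\tot}(\wt x)\le\Psi(u,0)+\beta N\psi(u)+\frac{s}{200N}\qquad\text{for all }u\ge1 .
\end{align}

Now evaluate $t_j$, $u_j$, $\ov u$ and $\nu$ at $\wt x$. Taking $u=u_0$ and using $\psi(4)\le5$, we get $L(\wt x)<\Psi(u_0,0)+s$. So $(\ov u,\nu)\in\mathcal B$. Next take $u=\ov u$ in Eq.~\eqref{eq:compare}. With Eq.~\eqref{eq:jensen} and Definition~\ref{def:gap}, this gives $(s-\beta N/3)\nu\le s/(200N)$. Thus $N\nu\le0.01$, and $|u_j-\ov u|\le0.1$ for all $j$.

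In particular $u_j\ge1.4$, so $|t_j|\ge0.8$. On $[1.4,\infty)$ the derivative of $\arccosh$ is at most $1.1$, so any two values $|t_j|$ differ by at most $0.22$. Therefore $\max_j|t_j|<2\min_j|t_j|$. If the three literals of a clause had the same sign, its form would have absolute value at least $3\min_j|t_j|$. So every clause is satisfied.
\end{proof}

\subsection{The Two Constructions}\label{app:instances}

\begin{proof}[Proof of Lemma~\ref{lem:instances}]
We use $e^{t_j}+e^{-t_j}=2u_j$ and $e^{2t_j}+e^{-2t_j}=4u_j^2-2$.

{\bf Proof of Part 1.} Let $\zeta:=1/(18\lceil\sqrt N\rceil)$. For each $j$, give $A_1$ six rows and $A_2$ six entries:
\begin{align*}
\text{logits }(2t_j,\,-2t_j,\,t_j,\,-t_j,\,0,\,0),\qquad\text{entries of }A_2\ \ \zeta\cdot(1,\,1,\,-8,\,-8,\,9,\,9).
\end{align*}
Add one more zero row to $A_1$, with entry $-1$ in $A_2$, and let $b=-1$. Then $\|A_2\|^2=292N\zeta^2+1\le2$ and $L_{\reg}=5w_0^2\sum_jt_j^2$.

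Block $j$ contributes $4u_j^2+2u_j$ to $\langle\exp(A_1x),\one\rangle$ and $4\zeta(u_j-2)^2$ to $A_2\exp(A_1x)$. Hence $L=\frac12(1+\zeta g(\ov u,\nu))^2$, where
\begin{align*}
g(\ov u,\nu):=\frac{P-\xi_1}{Q},\qquad P:=(\ov u-2)^2+\nu,\qquad Q:=\ov u^2+\ov u/2+\nu+\xi_2,
\end{align*}
with $\xi_1=1/(4\zeta N)$ and $\xi_2=1/(4N)$. For large $N$ both $\xi_1$ and $\xi_2$ are at most $1/8$. Then $g\ge-1/8$, and on this range $g\mapsto\frac12(1+\zeta g)^2$ has derivative at least $\zeta/2$.

Outside $\mathcal B$ we have $P\ge1/4$. So $P-\xi_1\ge P/2$ and $Q\le2\ov u^2+\nu\le4P+16\le68P$. This gives $g\ge1/136$, while $g(2,0)\le0$. On $\mathcal B$ we have $Q\le20$, so
\begin{align*}
\frac{\partial g}{\partial\nu}=\frac{4.5\,\ov u-4+\xi_1+\xi_2}{Q^2}\ge\frac{2.75}{400}\ge\frac1{150}.
\end{align*}
Thus $L$ has gap $\zeta/300$, with $u_0=2$.

{\bf Proof of Part 2.} Give $A_1$ the $2N$ rows $\pm t_j$ and $4N$ zero rows. Let $b_i=1/(2N)$ on the former and $b_i=0$ on the latter. Then $L_{\reg}=w_0^2\sum_jt_j^2$. The normalizer is $2N(\ov u+2)$, so $f=\sigma(A_1x)$ satisfies
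\begin{align*}
\|f\|_2^2=\frac{\ov u^2+\nu+1/2}{N(\ov u+2)^2},\qquad\langle f,b\rangle=\frac{\ov u}{2N(\ov u+2)},\qquad\|b\|_2^2=\frac1{2N}.
\end{align*}
With $\omega:=1/(\ov u+2)$, these combine to
\begin{align*}
2N\cdot L=\frac5{18}+\frac92\Big(\omega-\frac29\Big)^2+\nu\omega^2 .
\end{align*}
Take $u_0=5/2$, which corresponds to $\omega=2/9$. If $\ov u\notin[3/2,4]$, then $|\omega-2/9|\ge1/18$, and the middle term is at least $1/72$. If $\ov u\in[3/2,4]$, the last term is at least $\nu/36$. Thus $L$ has gap $1/(144N)$.
\end{proof}

\end{document}
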